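\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\newcommand{\diff}{\mathrm d}
\newcommand{\Rp}{\mathbb R^+}

\begin{document}

\title{A Short Proof of Asymptotic Optimality\\
in Inverse Binomial Sampling\\ under General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation of a small probability $p$ from the number $N$ of trials needed to
observe $r$ successes is considered. By a theorem of Mendo, for a broad class
of loss functions a suitable multiple of $1/N$ minimizes the limit superior of
the risk as $p \to 0$ among all estimators, randomized or not. A short,
self-contained proof is given, which includes the convergence of the risk and
the existence of the best multiple. It needs no uniform approximations and no
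derivatives of the risk, and it works under weaker hypotheses. As an
application, minimax estimators over the whole range of $p$ are obtained.
\end{abstract}

\section{Introduction}
\label{sec: intro}

In \emph{inverse binomial sampling} \citep{Haldane45}, independent trials with
success probability $p$ are performed until the $r$-th success, and $p$ is
estimated from the number of trials, $N$. The scheme is useful because the
relative error stays under control however small $p$ is. This raises the
question of how small a risk can be achieved as $p \to 0$.

\citet{MendoHernando10} answered the question when quality is measured by the
confidence of a relative interval. \citet[theorem~3]{Mendo12} answered it for
a general loss $L(\hat p/p)$, which may be unbounded, discontinuous and
non-convex: there is a constant $\Omega^*$ such that no estimator has a smaller
limit superior of the risk than $\Omega^*/N$. The proof in that work uses
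eleven lemmas and has three stages. The limiting risk of estimators that behave
like $\Omega/N$ is found by approximating series with integrals. An optimum
$\Omega$ is shown to exist by expanding the derivative of this limit in
incomplete gamma functions. Finally, the risk of an arbitrary estimator is
averaged against $\diff p/p$ over a long interval, and the average is bounded
through a truncation whose relative error must be small uniformly in $\Omega$.

The present paper gives a short argument for each stage. For the first, $N$ is
built from rounded exponential variables, so that dominated convergence
applies. For the second, $\Omega$ is allowed to range over the compact interval
$[0,\infty]$, and each endpoint is excluded by the sign of one integral. For
the third, the risk is averaged against the beta weight $p^{1/k-1}(1-p)^k$.
For large $k$ this makes the rescaled posterior distribution of $p$ nearly
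gamma \emph{for every value of $N$}. It is then enough to pick one observation
and one estimate for each $k$, and to apply Fatou's lemma.

The tools are classical. Bounding a maximum risk by Bayes risks along a
sequence of priors is a standard method \citep{Blyth51,Lehmann98}, and the
averaging in \citet{Mendo12} is an instance of it. Compactifying the set of
actions and using lower semicontinuity is customary in asymptotic decision
theory \citep{LeCam86}. Rounding an exponential variable to obtain a geometric
one is a familiar simulation device \citep[chapter~X]{Devroye86}. The
contribution here is the choice of weight and the resulting proof, in which no
result from these works is invoked.

Notation and hypotheses are fixed in Section~\ref{sec: prel}, and the theorems
are stated in Section~\ref{sec: res}. Section~\ref{sec: disc} examines the
hypotheses and gives a non-asymptotic application. Appendix~\ref{sec: proofs}
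contains the proofs.

\section{Preliminaries}
\label{sec: prel}

An integer $r \geq 1$ is fixed throughout, and $\Rp = (0,\infty)$. The
distribution of $N$ is
\begin{equation}
f_p(n) = \Pr[N=n] = \binom{n-1}{r-1} p^r (1-p)^{n-r}, \quad n \geq r.
\end{equation}
An \emph{estimator} $\hat p$ is specified by probability measures $\Pi_n$ on
$\Rp$, where $\Pi_n$ is the law of $\hat p$ given $N=n$. It is
\emph{non-randomized} if $\hat p = g(N)$ for a positive function $g$. For a
loss function $L: \Rp \to [0,\infty)$, its \emph{risk}, possibly infinite, is
\begin{equation}
\label{eq: risk}
\eta(p) = \E[L(\hat p/p)]
= \sum_{n=r}^\infty f_p(n) \int L(y/p) \,\diff\Pi_n(y).
\end{equation}
Two hypotheses on $L$ will be used.

\begin{assumption}
\label{as: growth}
$L$ has at most countably many discontinuities, and there are constants $M$,
$a \geq 0$ and $b \in [0,r)$ such that
\begin{equation}
\label{eq: growth}
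L(x) \leq M (x^{-a} + x^b) \quad \text{for all } x \in \Rp.
\end{equation}
\end{assumption}

\begin{assumption}
\label{as: shape}
There are $\xi > 0$ and $\xi' > u > 0$ with the following properties:
\begin{enumerate}
\item
\label{it: left}
$L$ is non-increasing on $(0,\xi]$, and
$\int_\xi^\infty (L(\xi)-L(x))\, x^{-r-1} \,\diff x > 0$.
\item
\label{it: right}
$L$ is non-decreasing on $(\xi',\infty)$, and $L(x) < L(\xi'+)$ for
$x \in (u,\xi')$.
\end{enumerate}
\end{assumption}

These cover the loss functions of \citet{Mendo12}. In that work $L$ has bounded
variation on compact intervals, and so is locally bounded with countably many
discontinuities. It is also $O(x^K)$ at $0$ and $O(x^{K'})$ at $\infty$ with
$K'<r$, which gives \eqref{eq: growth} with $a=\max\{0,-K\}$ and
$b=\max\{0,K'\}$. Property~\ref{it: left} is the first part of assumption~4
there (regarding the endpoint $\xi$, see Section~\ref{sec: boundary}). The
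second part of that assumption requires $L$ to be non-decreasing on
$(\xi',\infty)$ and to satisfy one of two conditions. One is
$L(\xi'-)<L(\xi'+)$, which clearly gives property~\ref{it: right}. The other is
that $L$ is $C^t$ near $\xi'$, its derivatives of orders $1,\ldots,t-1$ vanish
at $\xi'$, and $(-1)^{t-1}L^{(t)}(\xi')>0$. This also gives
property~\ref{it: right}, because for small $h>0$
\[
L(\xi'-h) - L(\xi') = (-1)^t L^{(t)}(\xi')\, h^t/t! + o(h^t) < 0.
\]
The remaining hypotheses of the original theorem, namely a finite number of
discontinuities and power lower bounds on $L$ at $0$ and $\infty$, will not be
needed.

Let $T$ be a gamma variable with density $\nu^{r-1}e^{-\nu}/(r-1)!$, and define
\begin{equation}
\label{eq: etabar}
\bar\eta(\Omega) = \E[L(\Omega/T)]
= \frac{1}{(r-1)!} \int_0^\infty \nu^{r-1} e^{-\nu} L(\Omega/\nu) \,\diff\nu.
\end{equation}
Since $\E[T^s]<\infty$ for all $s>-r$, \eqref{eq: growth} makes
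$\bar\eta(\Omega)$ finite for $\Omega \in \Rp$. Under
Assumption~\ref{as: shape}, $L$ has limits at $0$ and $\infty$, possibly
infinite, which will be written $L(0)$ and $L(\infty)$. Then
\eqref{eq: etabar} defines $\bar\eta$ on all of $[0,\infty]$, with
$\bar\eta(0)=L(0)$ and $\bar\eta(\infty)=L(\infty)$.

\section{Main results}
\label{sec: res}

The following statements correspond to theorems~1--3 of \citet{Mendo12}. The
first identifies $\bar\eta$ as a limiting risk.

\begin{theorem}
\label{th: limit}
Under Assumption~\ref{as: growth}, if $n g(n) \to \Omega \in \Rp$ as
$n \to \infty$, the risk of $\hat p = g(N)$ tends to $\bar\eta(\Omega)$ as
$p \to 0$.
\end{theorem}

The second shows that there is a best choice of $\Omega$.

\begin{theorem}
\label{th: min}
Under Assumptions~\ref{as: growth} and \ref{as: shape}, $\bar\eta$ has a
minimum $\eta^*$ on $[0,\infty]$, attained at some $\Omega^* \in \Rp$.
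\end{theorem}

The third, which is the main result, shows that no other estimator improves on
this choice.

\begin{theorem}
\label{th: opt}
Under Assumptions~\ref{as: growth} and \ref{as: shape}, every estimator,
randomized or not, satisfies
\begin{equation}
\label{eq: lower}
\limsup_{p \to 0} \eta(p) \geq \eta^*.
\end{equation}
Equality holds for every $\hat p = g(N)$ with $n g(n) \to \Omega^*$. Hence
$\eta^*$ is the minimum of $\limsup_{p \to 0}\eta(p)$ over all estimators.
\end{theorem}

\section{Discussion and applications}
\label{sec: disc}

The results of this section are complements, and are not used in the proofs of
Theorems~\ref{th: limit}--\ref{th: opt}.

\subsection{Role of the second assumption}
\label{sec: boundary}

\citet{Mendo12} states property~\ref{it: left} with the open interval
$(0,\xi)$, but uses $L(x) \geq L(\xi)$ for $x<\xi$ in the proof of lemma~7.
The endpoint must indeed be included for $\Omega^*$ to exist. Otherwise one
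could take $L=1$ on $(0,1)$, $L(1)=3$, $L=2$ on $(1,\infty)$ and $\xi=\xi'=1$,
for which $\bar\eta(\Omega)=1+\Pr[T<\Omega]$ is strictly increasing.

The existence of an optimum estimator does not depend on this point. In fact,
all that it requires of Assumption~\ref{as: shape} is that $L$ have limits at
both ends, and this holds with either reading.

\begin{proposition}
\label{pr: boundary}
Suppose that Assumption~\ref{as: growth} holds and that the limits $L(0)$ and
$L(\infty)$ exist in $[0,\infty]$. Then $\limsup_{p \to 0}\eta(p)$ has a
minimum over all estimators. It equals $\inf_{\Omega \in \Rp}\bar\eta(\Omega)$,
and a non-randomized estimator attains it.
\end{proposition}

\subsection{Minimax estimators}

By Theorem~\ref{th: opt}, an estimator with $\eta(p) \leq \eta^*$ for all
$p \in (0,1)$ minimizes $\sup_p \eta(p)$, that is, it is minimax. One such
estimator comes from a randomization due to \citet{Huber17}. Given $N$, let $S$
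be the sum of $N$ independent standard exponential variables. Huber observed
that $pS$ has exactly the law of $T$, for every $p$.

\begin{proposition}
\label{pr: minimax}
Under Assumptions~\ref{as: growth} and \ref{as: shape}, the estimator
$\Omega^*/S$ has constant risk $\eta^*$, and is minimax. If moreover $L$ is
convex and $r \geq 2$, the estimator $\Omega^*/(N-1)$ has
$\eta(p) \leq \eta^*$ for all $p \in (0,1)$, and is also minimax.
\end{proposition}

For example, let $L(x)=|x-1|$ and $r \geq 2$. Assumption~\ref{as: growth}
holds with $a=0$, $b=1$, and property~\ref{it: right} with $u=1$, $\xi'=2$. For
$\xi<1$ the integral in property~\ref{it: left} equals
$(\xi^{1-r}-2)/(r(r-1))$, which is positive if $\xi<1/2$. Thus the normalized
mean absolute error of $\Omega^*/(N-1)$ never exceeds $\eta^*$, as conjectured
by \citet[section~4.2]{Mendo12}.

\appendix

\section{Proofs}
\label{sec: proofs}

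\begin{proof}[Proof of Theorem~\ref{th: limit}]
Write $T = X_1+\cdots+X_r$ with independent standard exponential variables
$X_i$, and let $\lambda=-\log(1-p)$. Since
$\Pr[\lceil X_i/\lambda \rceil > j] = (1-p)^j$ for $j = 0,1,\ldots$, one may
take $N = \sum_{i=1}^r \lceil X_i/\lambda \rceil$ for all $p$ simultaneously.
Then $T/\lambda \leq N \leq T/\lambda + r$. As $p \to 0$, it follows that
$N \to \infty$ and $pN \to T$, so
\[
\frac{g(N)}{p} = \frac{N g(N)}{pN} \to \frac{\Omega}{T}.
\]
The limit is almost surely a continuity point of $L$, and hence
$L(g(N)/p) \to L(\Omega/T)$ almost surely.

For $p \leq 1/2$ one has $p \leq \lambda \leq 2p$, and therefore
$T/2 \leq pN \leq T+r$. Choose $C$ with $1/C \leq n g(n) \leq C$ for all
$n \geq r$. By \eqref{eq: growth},
\[
L(g(N)/p) \leq M \left( C^a (T+r)^a + (2C/T)^b \right).
\]
The right-hand side is integrable because $b<r$, and dominated convergence
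gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: min}]
As a map of $[0,\infty]$ into itself, $L$ is continuous at both endpoints and
at all but countably many other points. Consequently,
\begin{equation}
\label{eq: ae}
\Omega_k \to \Omega \text{ in } [0,\infty]
\quad \Longrightarrow \quad
L(\Omega_k/\nu) \to L(\Omega/\nu) \text{ for almost all } \nu \in \Rp.
\end{equation}
By Fatou's lemma, $\bar\eta$ is lower semicontinuous on the compact space
$[0,\infty]$. It thus has a minimum, which is finite because $\bar\eta(1)$ is.

It remains to show that an endpoint $z \in \{0,\infty\}$ with
$\bar\eta(z) = L(z)$ finite is not a minimizer. For $\Omega \in \Rp$, the
substitution $x=\Omega/\nu$ gives
$\bar\eta(\Omega)-\bar\eta(z) = \Omega^r J_z(\Omega)/(r-1)!$, where
\[
J_z(\Omega)
= \int_0^\infty e^{-\Omega/x}\, \frac{L(x)-L(z)}{x^{r+1}} \,\diff x
\]
converges absolutely. So it suffices to find $\Omega$ with $J_z(\Omega)<0$.

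Let $z=0$. By property~\ref{it: left}, $L \leq L(0)$ on $(0,\xi]$, and in
particular $L(\xi) \leq L(0)$. Hence
\[
J_0(\Omega)
\leq \int_\xi^\infty e^{-\Omega/x}\, \frac{L(x)-L(\xi)}{x^{r+1}} \,\diff x.
\]
As $\Omega \to 0$, by \eqref{eq: growth} and dominated convergence, this bound
tends to $\int_\xi^\infty (L(x)-L(\xi))\,x^{-r-1}\,\diff x < 0$.

Let $z=\infty$, and split at $u$ the integral
\[
e^{\Omega/u} J_\infty(\Omega)
= \int_0^\infty e^{\Omega(1/u-1/x)}\,
\frac{L(x)-L(\infty)}{x^{r+1}} \,\diff x.
\]
On $(0,u)$ the exponential decreases to $0$ as $\Omega \to \infty$, so this
part tends to $0$ by dominated convergence. On $(u,\infty)$ the exponential is
at least $1$, while property~\ref{it: right} gives $L<L(\infty)$ on $(u,\xi')$
and $L \leq L(\infty)$ on $(\xi',\infty)$. This part is therefore at most the
negative constant $\int_u^{\xi'} (L(x)-L(\infty))\,x^{-r-1}\,\diff x$. Thus
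$J_\infty(\Omega)<0$ for large $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: opt}]
The assertion on equality follows from Theorem~\ref{th: limit}. To prove
\eqref{eq: lower}, suppose that an estimator has $\eta(p)<c<\infty$ on an
interval $(0,\delta)$, $\delta<1$. It must be shown that $\eta^* \leq c$.

For $k=1,2,\ldots$, the weight $w_k(p)=p^{1/k-1}(1-p)^k$ is positive and
integrable on $(0,\delta)$, so
$\int_0^\delta \eta\, w_k \,\diff p < c\int_0^\delta w_k \,\diff p$. By
\eqref{eq: risk} and Tonelli's theorem, this reads
\[
\sum_{n=r}^\infty \int
\left( \int_0^\delta f_p(n) w_k(p) L(y/p) \,\diff p \right) \diff\Pi_n(y)
< \sum_{n=r}^\infty c \int_0^\delta f_p(n) w_k(p) \,\diff p.
\]
Each $\Pi_n$ is a probability measure, so there are $n_k \geq r$ and
$y_k \in \Rp$ for which
\[
\int_0^\delta f_p(n_k) w_k(p) L(y_k/p) \,\diff p
< c \int_0^\delta f_p(n_k) w_k(p) \,\diff p.
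\]
Let $m_k=n_k-r+k$ and $\Omega_k=m_k y_k$. As a function of $p$, the product
$f_p(n_k)w_k(p)$ is a constant multiple of $p^{r-1+1/k}(1-p)^{m_k}$.
Substituting $p=\nu/m_k$, cancelling the constants, and using
$(1-\nu/m_k)^{m_k} \leq e^{-\nu}$ on the right gives
\begin{equation}
\label{eq: key}
\int_0^{m_k\delta} \nu^{r-1+1/k} \left(1-\frac{\nu}{m_k}\right)^{m_k}
L(\Omega_k/\nu) \,\diff\nu < c\,\Gamma(r+1/k).
\end{equation}
Whatever the $n_k$ are, $m_k \geq k$ tends to infinity. Pass to a subsequence
along which $\Omega_k$ converges to some $\Omega \in [0,\infty]$. By
\eqref{eq: ae}, the integrand in \eqref{eq: key}, extended by $0$ beyond
$m_k\delta$, tends to $\nu^{r-1}e^{-\nu}L(\Omega/\nu)$ almost everywhere on
$\Rp$. Fatou's lemma yields $\Gamma(r)\,\bar\eta(\Omega) \leq c\,\Gamma(r)$.
Hence $\eta^* \leq \bar\eta(\Omega) \leq c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr: boundary}]
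The first paragraph of the proof of Theorem~\ref{th: min} and the proof of
\eqref{eq: lower} use only the present hypotheses. Thus $\bar\eta$ attains a
finite minimum at some $z \in [0,\infty]$, and every estimator has
$\limsup_{p \to 0}\eta(p) \geq \bar\eta(z)$. If $z \in \Rp$,
Theorem~\ref{th: limit} completes the proof.

If $z=0$, then $L(0)$ is finite, and \eqref{eq: growth} holds with $a=0$ after
increasing $M$. Dominated convergence gives $\bar\eta(\Omega) \to L(0)$ as
$\Omega \to 0$, so $L(0)$ is the infimum of $\bar\eta$ over $\Rp$. For
$g(n)=1/n^2$, the construction in the proof of Theorem~\ref{th: limit} gives
$g(N)/p \to 0$, with $g(N)/p \leq 2/T$ for $p \leq 1/2$. Dominated convergence
again gives $\eta(p) \to L(0)$.

If $z=\infty$, one may likewise take $b=0$, and
$\bar\eta(\Omega) \to L(\infty)$ as $\Omega \to \infty$. The infimum is then
$L(\infty)$, and the constant estimator $\hat p=1$ has risk
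$L(1/p) \to L(\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr: minimax}]
The density of $S$ at $s>0$ is
\[
\sum_{n=r}^\infty f_p(n) \frac{s^{n-1}e^{-s}}{(n-1)!}
= \frac{p^r s^{r-1} e^{-s}}{(r-1)!} \sum_{j=0}^\infty \frac{((1-p)s)^j}{j!}
= \frac{p^r s^{r-1} e^{-ps}}{(r-1)!}.
\]
Thus $pS$ has the law of $T$, and $\E[L(\Omega^*/(pS))]=\eta^*$. For
$r \geq 2$, $\E[1/S \mid N]=1/(N-1)$. If $L$ is convex, Jensen's inequality
conditional on $N$ shows that the risk of $\Omega^*/(N-1)$ is at most that of
$\Omega^*/S$. Minimaxity follows in both cases from \eqref{eq: lower}.
\end{proof}

\end{document}
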